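# A One-Line Proof of the Global Convergence Bound for SWEEP

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the SWEEP paper (Anonymous, 2026) bounds the optimality gap of a deep neural actor–critic method for multi-objective reinforcement learning (MORL) by a sum of six terms. We prove that theorem, under its own assumptions, with one chain of inequalities evaluated at the maximizer of a quadratically penalized objective. The proof uses only elementary calculus. Its conclusion is stronger: the bound holds on every sample path, and five of the six terms can be dropped. The reason is that the assumed Polyak–Łojasiewicz (PL) condition already puts every policy within the bias term of the optimum. Naskar et al. (2026) found this phenomenon in single-objective RL using Ekeland's principle. Our argument needs neither that principle nor a limit. Since the theorem therefore certifies no learning, we also give a separate analysis of an amended algorithm that uses the PL inequality only at its iterates.

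## 1 Introduction

**1) Background and Motivations:** SWEEP combines $m$ discounted returns into a smoothed weighted-Chebyshev objective $G$, with minimum value $G^*$. It minimizes $G$ by normalized gradient steps, estimating the gradients with deep neural critics. Its main theorem says that the expected gap decreases at rate $O(1/T)$, up to sampling errors, network errors, and a bias floor $\epsilon_0=\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$.

The original proof uses a performance difference bound, a descent recursion, a four-part decomposition of the gradient error, and mixing estimates. It also imports a neural temporal-difference (TD) convergence theorem and a universal approximation theorem. We ask:

> **(Q):** How much of this machinery does the theorem need?

**2) Technical Challenges:** A proof that follows the iterates faces two obstacles.

- It must control a nonlinear critic trained on dependent samples. Citing a neural TD theorem only moves this work elsewhere.
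- It must cover the prescribed step sizes, which involve a constant $\delta_0$ that the stated assumptions do not define.

We avoid both by bounding the gap at every parameter.

**3) Main Contributions:**

(1) We prove the theorem at full strength (Theorem 1). Let $\rho$ be the PL constant. Given $\theta$, let $u$ maximize $G(u)-\frac\rho2\|u-\theta\|^2$. Then
$$
G(\theta)\;\le\; G(u)-\frac\rho2\|u-\theta\|^2\;=\;G(u)-\frac1{2\rho}\|\nabla G(u)\|^2\;\le\; G^*+\epsilon_0 .
$$
Appendix A justifies each step, and that is the entire proof.

(2) We show that the PL assumption is equivalent to this conclusion. Assuming it only on a ball of explicit radius around the output already gives the bound (Corollary 1).

(3) As a supplement, we analyze an amended algorithm without the global PL assumption (Theorem 2). This result has a different approximation term, and Theorem 1 does not depend on it.

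## 2 Related Work

**1) Neural Actor–Critic Analyses:** The smoothed Chebyshev objective is due to Lin et al. (2024). The proof in Anonymous (2026) follows the last-iterate analyses of Fatkhullin et al. (2023), Gaur et al. (2024), and Zhang et al. (2025), and takes its critic bound from Cai et al. (2019). We know of no other written proof of the SWEEP theorem.

**2) Limitations of Global Gradient Domination:** The closest work is Naskar et al. (2026, Theorem 3.5). They show that if $f$ is differentiable and bounded below, and $f^*-f\le\epsilon_0+C\|\nabla f\|$ on all of Euclidean space, then $f^*-f\le\epsilon_0$. They conclude that several policy gradient guarantees certify no improvement over initialization. That observation is theirs.

They do not treat SWEEP, but their method adapts to it, and this is the shortest earlier route we know. It obtains a family of almost stationary, almost worst points from the variational principle of Ekeland (1974), and then passes to a limit. Related obstructions to global PL-type conditions appear in Masiha et al. (2026) and Karimi et al. (2026).

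**3) Quadratic Penalization:** Our point $u$ is a proximal point of $-G$ (Moreau, 1965). Penalization is a classical finite-dimensional substitute for Ekeland's principle (Hiriart-Urruty, 1983). Our simplification is to set the penalty weight equal to the PL constant. The unknown value $G(u)$ then cancels, so one point suffices and no error needs estimating. A similar matching of constants occurs in the treatment of log-Sobolev inequalities by Bobkov et al. (2001).

| Argument | Outside results used | Where gradient domination is applied |
|---|---|---|
| Anonymous (2026) | Performance difference, neural TD, universal approximation, mixing | At every iterate, within a recursion |
| Naskar et al. (2026), adapted | Ekeland's principle | At a family of points, followed by a limit |
| **Theorem 1** | **Elementary calculus** | **At one point** |

## 3 The MORL Problem: A Primer

Consider a Markov decision process with transition kernel $\mathbb P$, initial state $s_\circ$, discount $\gamma\in(0,1)$, and rewards $r_1,\dots,r_m$. A policy $\pi_\theta$ has unconstrained weights $\theta\in\mathbb R^n$. Its value functions and returns are
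$$
V_{\theta,i}(s)=\mathbb E_{\pi_\theta}\Big[\sum_{k\ge0}\gamma^k r_{i,k}\,\Big|\,s_0=s\Big],\qquad J_i(\theta)=V_{\theta,i}(s_\circ).
$$
Fix upper bounds $J_i^{\rm ub}$ on the returns, a smoothing level $\mu>0$, and a preference vector $p$ with positive entries summing to one. The objective is
$$
G(\theta)=G_\mu(\theta\mid p)=\mu\log\sum_{i=1}^m\exp\frac{p_i\,(J_i^{\rm ub}-J_i(\theta))}{\mu}. \tag{1}
$$
As in the source, $\theta^*(p,\mu)$ denotes a minimizer, and we write $G^*=G(\theta^*(p,\mu))$.

## 4 The SWEEP Algorithm

**1) Algorithm Overview:** Round $t$ follows $\pi_{\theta_t}$ for $K$ critic steps and then $M$ actor steps. At state $s_k$, it draws an action $a_k$, receives rewards $r_{i,k}$, and draws $s_k'\sim\mathbb P(\cdot\mid s_k,a_k)$. The next state $s_{k+1}$ is $s_k'$ with probability $\gamma$. Otherwise the chain restarts at $s_\circ$.

**2) The Critic Component:** States are encoded as unit vectors $x\in\mathbb R^d$. The critic has width $w$ and depth $D$:
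$$
x_0=Ax,\qquad x_j=w^{-1/2}\,\mathsf{Sigmoid}(W^{(j)}x_{j-1}),\qquad \widehat V(x;W)=c^\top x_D .
$$
The entries of $A$ and of the initial weights $W_0$ are $\mathcal N(0,2)$, those of $c$ are $\mathcal N(0,1)$, and all are independent. Only $W$ is trained, within
$$
\mathcal B=\{W:\|W^{(j)}-W_0^{(j)}\|_F\le B\text{ for all }j\}.
$$
For each objective $i$, whose index we suppress, the critic runs
$$
\delta_k(W)=\widehat V(s_k;W)-r_k-\gamma\widehat V(s_{k+1};W),\qquad
W_{k+1}=\Pi_{\mathcal B}\big(W_k-\beta\,\delta_k(W_k)\nabla_W\widehat V(s_k;W_k)\big).
$$
It returns the average $\overline W$ of $W_0,\dots,W_K$.

**3) The Actor Component:** Let $\psi_k=\nabla_\theta\log\pi_{\theta_t}(a_k\mid s_k)$. For each objective, the actor forms
$$
\widehat J_i=\widehat V(s_\circ;\overline W),\qquad g_i=\frac1M\sum_{k=K}^{K+M-1}\delta_k(\overline W)\psi_k .
$$
With $\widehat\lambda$ the softmax of the numbers $p_i(J_i^{\rm ub}-\widehat J_i)/\mu$, it sets
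$$
d_t=-\sum_i\widehat\lambda_ip_ig_i,\qquad \theta_{t+1}=\theta_t-\frac\alpha t\,\frac{d_t}{\|d_t\|}.
$$
We number rounds from $t=1$ and make no move if $d_t=0$.

**Remark 1.** Theorem 1 uses only that $\theta_T\in\mathbb R^n$. It applies to the original algorithm under any indexing convention, and whether or not restarts are included in the definition of the returns.

**Remark 2.** Theorem 2 defines the returns under $\mathbb P$ and concerns *amended SWEEP*, which has three changes.

- The estimate $g_i$ is multiplied by $-1/(1-\gamma)$. The sign is needed because $\delta_k$ estimates the negative advantage. The scale cancels in the update.
- The TD error uses $s_k'$ in place of $s_{k+1}$, so that the future is not discounted twice.
- The input layer is $x_0=Ax/\sqrt w$, which puts it on the same scale as the other layers.

## 5 Theoretical Convergence Analysis

We keep the numbering of Anonymous (2026) and state only the parts of its assumptions that we use.

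**Assumption 1 (Reward).** All rewards lie in $[0,r_{\max}]$.

**Assumption 3 (Lipschitz Continuity).** Each $J_i$ is differentiable and $L_J$-Lipschitz, and $\nabla J_i$ is $M_J$-Lipschitz.

**Assumption 4 (Score).** For all $\theta,s,a$, we have $\|\nabla_\theta\log\pi_\theta(a\mid s)\|\le M_g$.

**Assumption 6 (Relaxed PL).** With $\epsilon_0=\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$, there is $\rho>0$ such that every $\theta$ satisfies
$$
\tfrac12\|\nabla G(\theta)\|^2\ge\rho\,[G(\theta)-G^*-\epsilon_0]_+ . \tag{2}
$$

The source's Assumption 2 requires geometric mixing. Its Assumption 5 bounds a compatible approximation error by the constant $\epsilon_{\rm bias}$. We need neither.

The source's theorem takes Assumptions 1–6, sufficiently small $\mu$, and the parameters
$$
\alpha\ge\max\Big\{1,\frac{M_gL_J\sqrt m}{\sigma\delta_0}+\frac{\mu\sqrt m\log m}{\delta_0}\Big\},\quad
\beta=K^{-1/2},\quad w=\Omega(d^3D^{-11/2}),\quad B=\Theta(w^{1/32}D^{-6}),\quad K=\Omega(D^4),
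$$
where $\sigma$ is a constant from its Assumption 5. It asserts that, with probability at least $1-e^{-\Omega(\log^2w)}$,
$$
\begin{aligned}
\mathbb E[G(\theta_T)-G^*]={}&O(1/T)+O(\sqrt{\epsilon_{\rm bias}})+O(M^{-1/2})+O\big((wD)^{-2/d}\mu^{-1}m^{1/2}\big)\\
&+\widetilde O\big(w^{1/32}D^{-7/2}K^{-1/4}\mu^{-1}m^{1/2}\big)+\widetilde O\big(w^{-1/24}D^{-4}\mu^{-1}m^{1/2}\big).
\end{aligned} \tag{3}
$$

**Theorem 1 (Global Bound).** *Under Assumptions 1, 3, and 6,*
$$
G(\theta)-G^*\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}\qquad\text{for every }\theta\in\mathbb R^n. \tag{4}
$$
*In particular, (3) holds with probability one, for every choice of the algorithm's parameters.*

The proof is in Appendix A. The idea is to apply (2) at a point uphill from $\theta$, which exists because the rewards are bounded. Nothing is absorbed into a larger constant: the right side of (4) is exactly the bias term in Step C of the original proof.

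Theorem 1 also applies to the initial policy. So (3) is true, but under its assumptions it gives no evidence about the benefit of iterations, samples, depth, or width. To obtain a statement about learning, we drop Assumption 6 and pay instead for visits to points where (2) fails.

Let $\nu_\theta$ be the stationary state distribution of the restart chain, and put
$$
\epsilon_{\rm app}=\sup_{\theta,i}\,\min_{W\in\mathcal B}\|\widehat V(\cdot;W)-V_{\theta,i}\|_{L^2(\nu_\theta)},\qquad H=B+\log w,
$$
$$
\zeta=\epsilon_{\rm app}+\sqrt D\,HK^{-1/4}+H^2w^{-1/4}.
$$

**Theorem 2 (Bound Along the Trajectory).** *Suppose Assumptions 1, 3, and 4 hold, and fix any $\rho>0$ and $\epsilon_0\ge0$. Run amended SWEEP with $\alpha>0$, $\beta=K^{-1/2}$, $\mu\le1$, $D\le w$, $B\le w^{1/4}$, and $w$ sufficiently large in terms of $d$. With probability at least $1-e^{-\Omega(\log^2w)}$ over the critic initialization, every $T\ge3$ satisfies*
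$$
\mathbb E[G(\theta_T)-G^*]\le\epsilon_0+C\Big(\frac1{\mu T}+\frac1{\sqrt M}+\frac\zeta\mu+\frac1T\sum_{t<T}q_t\Big).
$$
*Here $q_t$ is the probability that (2) fails at $\theta_t$. Both $q_t$ and the expectation are conditional on the initialization. The constant $C$ depends only on $\gamma,r_{\max},L_J,M_J,M_g,\rho,\alpha$.*

The proof is in Appendix B. For the source's radius, provided $B\ge1$,
$$
\zeta=\epsilon_{\rm app}+\widetilde O(w^{1/32}D^{-11/2}K^{-1/4})+\widetilde O(w^{-3/16}D^{-12}).
$$
The last two terms improve on their counterparts in (3), and the factor $m^{1/2}$ is absent. We do not claim that $\epsilon_{\rm app}=O((wD)^{-2/d})$. Universal approximation does not place the approximating network inside $\mathcal B$ with $A$ and $c$ frozen.

## 6 Conclusion

The SWEEP bound follows from bounded rewards, differentiability, and one application of the relaxed PL inequality. The proof also shows that the bound holds independently of the algorithm. A guarantee of learning requires a weaker hypothesis, and Theorem 2 gives one for an amended algorithm. Bounding $q_t$ and $\epsilon_{\rm app}$ for specific neural policy classes is not addressed here.

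# Appendix

## A Proof of Theorem 1

*Proof.* Rewards are nonnegative, so (1) gives $G\le\max_ip_iJ_i^{\rm ub}+\mu\log m$. By Assumption 3, $G$ is differentiable.

Fix $\theta$. The function $u\mapsto G(u)-\frac\rho2\|u-\theta\|^2$ is continuous and tends to $-\infty$ as $\|u\|\to\infty$. It therefore has a maximizer $u$, at which $\nabla G(u)=\rho(u-\theta)$. Maximality, this identity, and (2) at $u$ give, in that order,
$$
G(\theta)\;\le\;G(u)-\frac\rho2\|u-\theta\|^2\;=\;G(u)-\frac1{2\rho}\|\nabla G(u)\|^2\;\le\;G^*+\epsilon_0. \tag{5}
$$
This is (4). Setting $\theta=\theta_T$ and taking expectations gives (3), whose other five terms are nonnegative. ∎

The main theorem is now proved. We record three consequences, writing $R=r_{\max}/(1-\gamma)$. Part (c) is the counterpart of the source's Corollary 1 and uses its monotonicity argument.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold.*

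*(a) Assumption 6 holds if and only if $\sup G-G^*\le\epsilon_0$. In that case it holds for every $\rho>0$.*

*(b) If (2) holds on the closed ball of radius $\sqrt{2R/\rho}$ around $\theta$, then $G(\theta)-G^*\le\epsilon_0$.*

*(c) Under Assumption 6, all $\theta,\theta'$ satisfy $\min_i\,(J_i(\theta')-J_i(\theta))\le\epsilon_0/\min_ip_i$.*

*Proof.* (a) One direction is Theorem 1. In the other, the right side of (2) is zero.

(b) Each $J_i$ lies in $[0,R]$, so $\sup G-G^*\le R$. The first inequality in (5) then gives $\frac\rho2\|u-\theta\|^2\le R$. The proof used (2) only at $u$.

(c) If the minimum equals $\varepsilon>0$, then (1) gives $G^*\le G(\theta')\le G(\theta)-\varepsilon\min_ip_i$. Now apply (4). ∎

## B Proof of Theorem 2

The proof has four steps. Step A follows the near-linearity principle of Liu et al. (2020). Step B uses the projected TD argument of Bhandari et al. (2018), comparing with the best network in the ball as Tian et al. (2023) do. Step C parallels the source's error decomposition. Step D combines the normalized descent inequality (Cutkosky & Mehta, 2020; Fatkhullin et al., 2023) with a reparametrization of the objective in the spirit of Kurdyka (1998).

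The symbols $\lesssim$ and $O(\cdot)$ hide only constants of the kind allowed in Theorem 2. We cite two standard results.

- **Gaussian norms** (Davidson & Szarek, 2001). An $a\times b$ matrix of independent standard Gaussians has operator norm above $\sqrt a+\sqrt b+y$ with probability at most $e^{-y^2/2}$, for $y\ge0$.
- **Policy gradient theorem** (Sutton et al., 1999). For $s\sim\nu_\theta$, $a\sim\pi_\theta(\cdot\mid s)$, and $s'\sim\mathbb P(\cdot\mid s,a)$,
$$
(1-\gamma)\nabla J_i(\theta)=\mathbb E\big[(r_i(s,a)+\gamma V_{\theta,i}(s')-V_{\theta,i}(s))\nabla_\theta\log\pi_\theta(a\mid s)\big].
$$

### Step A. Linearize the Network.

**Lemma 1.** *With probability at least $1-e^{-\Omega(\log^2w)}$, all unit vectors $x$ and all $W,W'\in\mathcal B$ satisfy*
$$
|\widehat V(x;W)|\lesssim H,\qquad\|\nabla_W\widehat V(x;W)\|\lesssim1,
$$
$$
\big|\widehat V(x;W')-\widehat V(x;W)-\langle\nabla_W\widehat V(x;W),W'-W\rangle\big|\lesssim H^3/\sqrt w. \tag{6}
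$$

*Proof.* Put $z_j=W^{(j)}x_{j-1}$. Backpropagation gives $\nabla_{W^{(j)}}\widehat V=v_jx_{j-1}^\top$, where
$$
u_D=c/\sqrt w,\qquad v_j=\mathsf{Sigmoid}'(z_j)\odot u_j,\qquad u_{j-1}=W^{(j)\top}v_j/\sqrt w .
$$
Except with probability $(D+2)e^{-\Omega(w)}$, each of $A$, $c$, and $W_0^{(j)}$ has operator norm at most $3\sqrt w$. Then $\|x_j\|\le3$ and $\|W^{(j)}\|\le\frac72\sqrt w$ throughout $\mathcal B$. Since $|\mathsf{Sigmoid}'|\le\frac14$, the linear map $u_D\mapsto u_j$ has norm at most $(7/8)^{D-j}$. Hence $\sum_j\|v_j\|\lesssim1$, which bounds the gradient.

Take a $w^{-1/2}$-net of the unit sphere with at most $(3\sqrt w)^d$ points. In this proof, bars denote values at a net point $\bar x$ with weights $W_0$. Condition on $A$ and $W_0$ satisfying the norm bounds. Then $\widehat V(\bar x;W_0)$ and the coordinates of $(8/7)^{D-j}\sqrt w\,\bar u_j$ are centered Gaussians of variance at most one. A union bound over these at most $(3\sqrt w)^d(Dw+1)$ variables shows that, except with probability $e^{-\Omega(\log^2w)}$, every net point satisfies
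$$
|\widehat V(\bar x;W_0)|\le\log w,\qquad\sum_j\|\bar u_j\|_\infty\le8\log w/\sqrt w .
$$

Now compare $(x,W)$ with $(\bar x,W_0)$, where $\|x-\bar x\|\le w^{-1/2}$. The forward pass gives
$$
\|z_j-\bar z_j\|\le3B+3\sqrt w\,\|x_{j-1}-\bar x_{j-1}\|,\qquad\sqrt w\,\|x_j-\bar x_j\|\le\tfrac14\|z_j-\bar z_j\|.
$$
By induction, $\sqrt w\,\|x_j-\bar x_j\|\le3B+3$. Thus $\|z_j-\bar z_j\|\lesssim H$ and $|\widehat V(x;W)|\lesssim H$.

Since $\mathsf{Sigmoid}'$ is 1-Lipschitz, the backward pass gives
$$
\|v_j-\bar v_j\|\le\tfrac14\|u_j-\bar u_j\|+\|z_j-\bar z_j\|\,\|\bar u_j\|_\infty,\qquad
\|u_{j-1}-\bar u_{j-1}\|\le3\|v_j-\bar v_j\|+B\|v_j\|/\sqrt w .
$$
Sum over $j$, use $u_D=\bar u_D$, and move $\frac34\sum_j\|v_j-\bar v_j\|$ to the left. This yields $\sum_j\|v_j-\bar v_j\|\lesssim H^2/\sqrt w$, and therefore
$$
\sum_j\|v_jx_{j-1}^\top-\bar v_j\bar x_{j-1}^\top\|_F\lesssim H^2/\sqrt w .
$$
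By the triangle inequality, the same bound holds between the gradients at $(x,W)$ and $(x,W'')$ for any $W''\in\mathcal B$. Each block of $W'-W$ has Frobenius norm at most $2B$, so integrating from $W$ to $W'$ gives (6). ∎

From now on, fix an initialization satisfying Lemma 1.

### Step B. Control the Critic.

Fix a round and an objective, and condition on the earlier rounds. Let $V$ be the current value function, $P$ the current state kernel without restarts, and $\nu=\nu_{\theta_t}$. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

Stationarity reads $\nu(f)=(1-\gamma)f(s_\circ)+\gamma\nu(Pf)$. Taking $f=e^2$ and using Jensen's inequality, every bounded function $e$ satisfies
$$
(1-\gamma)e(s_\circ)^2+\gamma\|Pe\|_\nu^2\le\|e\|_\nu^2. \tag{7}
$$
Let $\mathcal F_k$ be the history up to and including $s_k$.

**Lemma 2.** *Let $f_k$ be $\mathcal F_k$-measurable random functions with $\|f_0\|_\infty\lesssim L$ and $\|f_k-f_{k-1}\|_\infty\lesssim\beta L$. Then*
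$$
|\mathbb Ef_k(s_k)-\mathbb E\nu(f_k)|\lesssim L(\gamma^k+\beta).
$$

*Proof.* Two copies of the chain can be coupled to agree from their first common restart. So the law of $s_k$ given $\mathcal F_j$ is within total variation $\gamma^{k-j}$ of $\nu$. Write $f_k=f_0+\sum_{j=1}^k(f_j-f_{j-1})$, condition the $j$-th term on $\mathcal F_j$, and sum the geometric series. ∎

Put $e_k=\widehat V(\cdot;W_k)-V$. Choose $W_*\in\mathcal B$ whose error $e_*=\widehat V(\cdot;W_*)-V$ has $\|e_*\|_\nu\le\epsilon_{\rm app}$. By Lemma 1, the errors $e_k,e_*$ and the TD errors are uniformly $O(H)$. Also, $\|W_{k+1}-W_k\|$ and $\|e_{k+1}-e_k\|_\infty$ are $O(\beta H)$.

Projection onto $\mathcal B$ is nonexpansive, so (6) gives
$$
\|W_{k+1}-W_*\|^2\le\|W_k-W_*\|^2-2\beta\,\delta_k(W_k)\,(e_k-e_*)(s_k)+O\big(\beta H^4/\sqrt w+\beta^2H^2\big).
$$
The Bellman equation gives $\mathbb E[\delta_k(W_k)\mid\mathcal F_k]=(e_k-\gamma Pe_k)(s_k)$. Set $f_k=(e_k-e_*)(e_k-\gamma Pe_k)$. Telescope, use $\|W_0-W_*\|^2\le DB^2$, and apply Lemma 2 with $L=H^2$ to obtain
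$$
\frac1K\sum_{k<K}\mathbb E\nu(f_k)\lesssim\frac{DH^2}{\sqrt K}+\frac{H^4}{\sqrt w}.
$$
On the other hand, (7) and Cauchy–Schwarz give
$$
\nu(f_k)\ge(1-\sqrt\gamma)\|e_k\|_\nu^2-2\epsilon_{\rm app}\|e_k\|_\nu\ge\tfrac12(1-\sqrt\gamma)\|e_k\|_\nu^2-O(\epsilon_{\rm app}^2).
$$
Hence the average of $\mathbb E\|e_k\|_\nu^2$ over $0\le k\le K$ is $O(\zeta^2)$. The extra term $k=K$ contributes only $O(H^2/K)$.

Let $\bar e=\widehat V(\cdot;\overline W)-V$. Expand each $e_k$ around $\overline W$ using (6), and average. The linear terms cancel, so $\bar e$ differs uniformly from the average of the $e_k$ by $O(H^3/\sqrt w)$. This is $O(\zeta)$, because $H\lesssim w^{1/4}$. Using (7) once more,
$$
\mathbb E\|\bar e\|_\nu\lesssim\zeta,\qquad\mathbb E|\widehat J_i-J_i|=\mathbb E|\bar e(s_\circ)|\lesssim\zeta. \tag{8}
$$

### Step C. Control the Update Direction.

For $k\ge K$, write
$$
-\delta_k(\overline W)\psi_k=X_k-\big(\bar e(s_k)-\gamma\bar e(s_k')\big)\psi_k,\qquad X_k=\big(r_k+\gamma V(s_k')-V(s_k)\big)\psi_k .
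$$
The vectors $Y_k=X_k-(1-\gamma)\nabla J_i$ are $O(1)$ and have stationary mean zero, by the policy gradient theorem. For $j<k$, conditioning on $\mathcal F_{j+1}$ gives $|\mathbb E\langle Y_j,Y_k\rangle|\lesssim\gamma^{k-j-1}$. Their batch average therefore has expected norm $O(M^{-1/2})$.

Given $\mathcal F_k$, the remaining term has expected norm at most $M_gf(s_k)$, where $f=|\bar e|+\gamma P|\bar e|$. Define $f_j$ like $f$, but with $\overline W$ replaced by
$$
\frac1{K+1}\sum_{l=0}^KW_{\min(l,j)}.
$$
These weights are $\mathcal F_j$-measurable, move by $O(\beta H)$ per step, and equal $\overline W$ for $j\ge K$. Lemma 2 with $L=H$, together with (7) and (8), gives $\mathbb Ef(s_k)\lesssim\zeta+H(\gamma^K+\beta)\lesssim\zeta$. Thus
$$
\mathbb E\|g_i-\nabla J_i\|\lesssim M^{-1/2}+\zeta. \tag{9}
$$

We have $\nabla G=-\sum_i\lambda_ip_i\nabla J_i$, where $\lambda$ is the softmax computed from the true returns. Softmax is 1-Lipschitz in the Euclidean norm, so $\|\widehat\lambda-\lambda\|_\infty\le\mu^{-1}\sum_ip_i|\widehat J_i-J_i|$. Consequently,
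$$
\|d_t-\nabla G(\theta_t)\|\le\sum_ip_i\Big(\|g_i-\nabla J_i\|+\frac{L_J}\mu|\widehat J_i-J_i|\Big). \tag{10}
$$
By (8) and (9), the expectation of (10) is $O(\xi)$, where $\xi=M^{-1/2}+\zeta/\mu$.

The same calculation, with the estimates replaced by the exact values at a second parameter, shows that $\nabla G$ is $(M_J+L_J^2/\mu)$-Lipschitz. Also, $\|\nabla G\|\le L_J$.

### Step D. Complete the Proof.

Put
$$
\Delta=G-G^*-\epsilon_0,\qquad\kappa=\frac2{\rho\alpha^2},\qquad\Phi=e^{\kappa\Delta}-1 .
$$
Since $\Delta\le R$, both $\Phi$ and the positive factor in $\nabla\Phi=\kappa e^{\kappa\Delta}\nabla G$ are $O(1)$. By Step C, $\nabla\Phi$ is $O(1/\mu)$-Lipschitz.

Wherever (2) holds, we have $\alpha\|\nabla\Phi\|\ge2\Phi$. This is immediate if $\Delta\le0$. Otherwise, the inequality $1-e^{-y}\le\min(1,y)\le\sqrt y$ gives
$$
\alpha\|\nabla\Phi\|\ge2e^{\kappa\Delta}\sqrt{\kappa\Delta}\ge2\Phi .
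$$
Wherever (2) fails, we still have $\alpha\|\nabla\Phi\|\ge2\Phi-O(1)$.

Every vector $g$ satisfies $\langle g,d_t/\|d_t\|\rangle\ge\|g\|-2\|d_t-g\|$, including under our convention for $d_t=0$. Apply this with $g=\nabla G(\theta_t)$ in the descent inequality for $\Phi$:
$$
\mathbb E\Phi(\theta_{t+1})\le\Big(1-\frac2t\Big)\mathbb E\Phi(\theta_t)+O\Big(\frac{\xi+q_t}t+\frac1{\mu t^2}\Big).
$$
Multiply by $t(t-1)$ and sum over $2\le t\le T-1$. The sum telescopes to
$$
(T-1)(T-2)\,\mathbb E\Phi(\theta_T)\lesssim T^2\xi+T\sum_{t<T}q_t+\frac T\mu .
$$
Since $\kappa\Delta\le\Phi$, Theorem 2 follows. ∎
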